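# Convergence to the Whole Truth in Tame Worlds

Claude

*Autonomous unpublished manuscript*

Kelly and Glymour showed that one alternation of quantifiers can put a hypothesis beyond the reach of every method that learns from particular facts. We show that this barrier disappears, for all quantifier prefixes at once, when the world consists of continuous real magnitudes and is *tame*. Tameness prescribes no parametric form, and it holds in every exponentially bounded o-minimal world. A single algorithm, given approximate measurements, converges to the truth value of every first-order sentence in every such world. The reason is that each truth about a tame world follows from a true, falsifiable, compact hypothesis on a list that can be generated in advance. The result survives noise and unobserved magnitudes, provided that the total evidence determines the answer. We also prove a converse. For analytic repertoires of functions closed under definability, tameness is necessary and sufficient for convergence with a bound on retractions that is independent of the values of the constants.

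**1. Introduction: Convergent Realism and Tame Geometry**

> Every 'good' scientific theory is a prohibition: it forbids certain things to happen. The more a theory forbids, the better it is. (Popper 1963, p. 36)

Peirce hoped that inquiry would sooner or later answer every clear question. Kelly and Glymour (1989) made the hope precise as *AE* convergence, and their findings were discouraging. No learner can settle even $\exists x\forall y\,Qxy$ in all countable structures. The ordinary claims of quantitative science are far more complicated than this. That a magnitude tends to a limit has the form $\exists\forall\exists\forall$, and that it is everywhere differentiable has the form $\forall\exists\forall\exists\forall$. In their closing section, Kelly and Glymour ask how matters change with background knowledge, with stochastic data, and with limits on time.

Later work has supplied general criteria. More complex hypotheses can be learned from data that already contain quantifiers (Kelly and Glymour 1990). Over a first-order background theory, a sentence can be settled just in case it has both an $\exists\forall$ and a $\forall\exists$ equivalent (Osherson, Stob and Weinstein 1991). Over an arbitrary background, the hypothesis and its negation must each be a countable union of relatively closed sets (Kelly 1996). There are corresponding criteria for statistical tests (Dembo and Peres 1994; Genin and Kelly 2017; Boeken et al. 2026). These results say what must be proved about a given hypothesis. They leave open whether any broad assumption about real magnitudes makes *every* first-order hypothesis pass the test. Bayesian convergence theorems do cover rich languages, but they may fail on any set of worlds to which the agent assigns probability zero (Gaifman and Snir 1982).

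In this paper we identify such an assumption. It comes from tame geometry, and it restricts how intricately definable sets can be interwoven and how fast definable functions can grow. If the laws are known up to finitely many parameters, it is easy to see why this should help. Our learner is given no equations, no parametric family and no bound on smoothness. It nonetheless converges to the whole first-order truth, and it does so by Popper's method of conjecture and refutation, although the sentences it settles are in general neither verifiable nor refutable.

**2. Worlds, Measurements and Methods.** A *vocabulary* consists of $0,1,+,-,\cdot,<,=$ and finitely many *empirical* function symbols of any arities. Empirical symbols of arity zero are *constants*. A *world* is the ordered field $\mathbb R$ together with a continuous function for each empirical symbol. Predicates are treated in Section 6.1.

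"Definable" means first-order definable without parameters, unless parameters are mentioned. We write $|x|$ for the maximum norm, $\operatorname{cl}$ for closure, and $d(x,A)$ for $\min(1,\operatorname{dist}(x,A))$, with $d(x,\emptyset)=1$. Taking closures, distances and infima preserves definability.

The worlds for a vocabulary carry the topology of uniform convergence on compact sets. A *basic set* is a finite intersection of sets of the form $\{V: f^V(B)\subseteq I\}$, where $B$ is a compact rational box, possibly a point, and $I$ is an open rational interval, possibly unbounded or empty. The basic sets form a base for the topology.

DEFINITION 1. A *measurement* is a sentence $r<f(q)<r'$, where $f$ is empirical and $r$, $r'$ and the coordinates of $q$ are rational. An *environment* for $W$ is an infinite sequence, with repetitions and blanks allowed, that lists exactly the measurements true in $W$.

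DEFINITION 2. A *method* takes a vocabulary, a sentence and a finite data sequence, and returns the verdict "true" or "false". It *settles* $s$ in $W$ iff on every environment for $W$ all but finitely many of its verdicts on $s$ are correct. A *retraction* is a change of verdict.

Kelly and Glymour ask for theories rather than verdicts. A learner *AE identifies* a class of worlds if, for each environment for a world in the class and each sentence $s$, there is a stage after which its conjectures entail $s$ just in case $s$ is true. The device used in their Propositions 4 and 8 connects the two notions.

PROPOSITION 1. If a method settles every sentence in every world of $K$, then $K$ is *AE* identified by a learner recursive in that method and the halting problem.

*Proof.* Enumerate the sentences as $s_1,s_2,\ldots$. At stage $n$, let $t_i$ be $s_i$ or $\neg s_i$ according to the current verdict, and conjecture the longest consistent initial segment of $t_1,\ldots,t_n$. For fixed $i$, the sentences $t_1,\ldots,t_i$ are eventually all true. From then on the conjecture is consistent and contains $t_i$, so it entails $s_i$ just in case $s_i$ is true. Q.E.D.

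Our claims of effectiveness concern verdicts. We do not claim that the consistency test in this conversion can be removed.

**3. Tameness.** A subset of $\mathbb R^n$ is *constructible* if it is a finite Boolean combination of open sets. It is *locally closed* if it is the difference of two closed sets.

DEFINITION 3. A world is *constructible* iff all its definable sets are constructible. A function $g:\mathbb N\to\mathbb N$ is a *speed limit* for a world iff each definable continuous $h:\mathbb R\to\mathbb R$ satisfies $h(n)\le g(n)$ for all but finitely many $n$. A world is *$g$-tame* iff it is constructible and has speed limit $g$.

Every world has some speed limit, since it defines only countably many functions. The substantive assumption is that one limit serves for all the worlds under consideration.

A world is *o-minimal* if every subset of $\mathbb R$ definable with parameters is a finite union of points and intervals. Such worlds are constructible, by cell decomposition (van den Dries 1998). A world is *exponentially bounded* if each definable unary function is eventually bounded by an iterate of the exponential. So every exponentially bounded o-minimal world is $g$-tame for the recursive *tower function*, given by $g(0)=1$ and $g(n+1)=2^{g(n)}$.

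This class is very large. It includes all worlds whose functions are definable with parameters from exponentiation and from analytic functions restricted to compact boxes (van den Dries and Miller 1994). It includes those definable in the Pfaffian closure of any polynomially bounded o-minimal structure, which adds antiderivatives and the solutions of many differential equations (Speissegger 1999; Lion, Miller and Speissegger 2003). Indeed, every smooth function on a compact cube is the sum of two functions each of which is definable in some polynomially bounded o-minimal structure (Rolin, Speissegger and Wilkie 2003). A recent preprint announces an o-minimal structure of faster growth ("A Transexponential O-minimal Structure" 2026), which is one reason to leave $g$ arbitrary.

We need a classical description of constructible sets. Its application to definability is due to Dougherty and Miller (2001). For $X\subseteq\mathbb R^n$, define closed sets $D_k=D_k(X)$ by
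$$D_0=\mathbb R^n,\qquad D_{k+1}=\operatorname{cl}(D_k\cap X)\cap\operatorname{cl}(D_k\setminus X).$$
They decrease, and they are definable if $X$ is.

PROPOSITION 2. $X$ is constructible iff $D_k=\emptyset$ for some $k$. In that case $X$ is the disjoint union of the locally closed sets $\operatorname{cl}(D_j\cap X)\setminus D_{j+1}$, for $j<k$.

*Proof.* Let $X$ be a Boolean combination of $m$ open sets, and let $N(x)$ count those that contain $x$. If $x\in D_{k+1}$, then points of $D_k$ arbitrarily near $x$ differ from $x$ as to membership in $X$. Such a point, if near enough, lies in each of the open sets that contain $x$ and in at least one more. By induction $N\le m-k$ on $D_k$, so $D_{m+1}$ is empty. The remaining assertions follow from the identity $\operatorname{cl}(D_j\cap X)\setminus D_{j+1}=X\cap(D_j\setminus D_{j+1})$. Q.E.D.

**4. Falsifiable Certificates.** All of our positive results rest on the following theorem.

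THEOREM 1. Fix $g$. To each sentence $s$ and all integers $m,k\ge1$ one can assign a set $C(s,m,k)$ of worlds, called a *certificate* for $s$, with these properties:

1. $s$ is true in every world in $C(s,m,k)$, whether tame or not.
2. Every $g$-tame world in which $s$ is true belongs to some $C(s,m,k)$.
3. $C(s,m,k)$ is compact. The finite lists of basic sets that cover it can be enumerated recursively in $g$, uniformly in the vocabulary, $s$, $m$ and $k$.

The first idea is to remove existential quantifiers by Skolem functions. This alone accomplishes nothing, for arbitrary Skolem functions can put off their witnesses indefinitely. We show that in a constructible world the witnesses can be chosen from finitely many quotients of continuous definable functions. The speed limit then bounds these functions, their moduli of continuity, and the margins by which strict inequalities hold. With the bounds fixed, the possible Skolem functions form a compact set, and the hypothesis that suitable ones exist becomes refutable.

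For o-minimal worlds, Lemma b below follows from standard facts about cells and definable choice. C. Miller (2005) has related decomposition results in wider settings. Our treatment of strict inequalities is in the spirit of the generalized Łojasiewicz inequality (van den Dries and Miller 1996).

*Proof.* In Lemmas a and b, definability refers to a fixed constructible world.

LEMMA a. Let $\rho:X\to\mathbb R$ be definable. Then $X$ is a finite union of definable sets, the restriction of $\rho$ to each of which is locally bounded above.

*Proof.* Put $X_0=X$. Let $X_{k+1}$ consist of the points of $X_k$ at which the restriction of $\rho$ to $X_k$ is not locally bounded above. The sets $X_k\setminus X_{k+1}$ will serve, provided that some $X_k$ is empty.

Consider the definable set
$$S=\{(x,y)\in X\times X:\rho(x)<\rho(y)\}.$$
We claim that $X_k\times X_k\subseteq D_k(S)$. This is clear for $k=0$. Assume it for $k$, and let $x,y\in X_{k+1}$. Arbitrarily near $y$ there are $y'\in X_k$ with $\rho(y')>\rho(x)$, and then $(x,y')\in D_k(S)\cap S$. Arbitrarily near $x$ there are $x'\in X_k$ with $\rho(x')>\rho(y)$, and then $(x',y)\in D_k(S)\setminus S$. Hence $(x,y)\in D_{k+1}(S)$.

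By Proposition 2 some $D_k(S)$ is empty, and so is the corresponding $X_k$. Q.E.D.

LEMMA b. Let $Z\subseteq\mathbb R^{n+1}$ be definable. There are finitely many pairs $(u_j,v_j)$ of definable continuous functions on $\mathbb R^n$ such that, whenever $(x,y)\in Z$ for some $y$, there is a $j$ with $v_j(x)\ne0$ and $(x,u_j(x)/v_j(x))\in Z$.

*Proof.* If $Y$ is locally closed, then $\operatorname{cl}Y\setminus Y$ is closed. Put
$$\delta_Y(z)=d(z,\operatorname{cl}Y\setminus Y),\qquad w_Y(z)=|z|+1/\delta_Y(z)\quad(z\in Y).$$
The function $w_Y$ is continuous on $Y$, and each set $\{z\in Y:w_Y(z)\le t\}$ is compact.

By Proposition 2 we may assume that $Z$ is locally closed, since the pairs obtained for its pieces can be pooled. For $x$ in the projection of $Z$, the function $w_Z(x,\cdot)$ attains its minimum on a nonempty compact set. Let $h(x)$ be the least member of that set. Then $h$ is definable and $(x,h(x))\in Z$.

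The graph of $h$ is a finite union of definable locally closed sets $\Gamma$. On the projection of each $\Gamma$, apply Lemma a to $\rho(x)=w_\Gamma(x,h(x))$. The restriction of $h$ to each resulting piece $Y$ is continuous. For if $x_i\to x$ within $Y$, then the points $(x_i,h(x_i))$ stay in a compact subset of $\Gamma$. Each of their cluster points lies in $\Gamma$ above $x$, and so equals $(x,h(x))$. By Proposition 2 again, we may take the pieces $Y$ to be nonempty and locally closed.

On such a $Y$ put
$$v=\delta_Y/(1+|h|),\qquad u=hv,$$
and put $u=v=0$ on $\operatorname{cl}Y\setminus Y$. Since $|u|,|v|\le\delta_Y\le1$, both functions are continuous on $\operatorname{cl}Y$. On $Y$ we have $v>0$ and $u/v=h$.

It remains to extend $u$ and $v$ to $\mathbb R^n$. If $A$ is closed and nonempty and $\psi:A\to[1,2]$ is continuous, then
$$x\mapsto\inf_{a\in A}\frac{\psi(a)\,|x-a|}{\operatorname{dist}(x,A)}\qquad(x\notin A)$$
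extends $\psi$ continuously (Dieudonné 1960, 4.5.1). This formula preserves definability. Apply it to $(3+u)/2$ and $(3+v)/2$. Q.E.D.

CONSTRUCTION. Put $s$ in prenex form and fix $m$. Translate its subformulas from the inside out. The matrix is unchanged, and $(\forall y\,\varphi)^*$ is $\forall y\,\varphi^*$. If $x$ lists the variables quantified before $y$, then $(\exists y\,\varphi)^*$ is
$$\bigvee_{j\le m}\Big[v_j(x)\ne0\ \wedge\ \forall y\,\big(v_j(x)\cdot y=u_j(x)\to\varphi^*\big)\Big],$$
with new empirical symbols $u_j,v_j$ for each existential quantifier. By induction, $\varphi^*$ implies $\varphi$ in every world for the enlarged vocabulary.

Every quantifier of $s^*$ is universal and occurs positively. So $s^*$ can be rewritten as $\forall z\,\theta(z)$, where $\theta$ is a conjunction of disjunctions of conditions $t>0$ and $t\ge0$ on terms $t$. Each of these disjunctions has the form
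$$\alpha(z)>0\ \vee\ \beta(z)\ge0,$$
where $\alpha$ and $\beta$ are maxima of finitely many terms. We include the term $-1$ in both lists so that neither is empty.

Put $G(n)=g(n)+k$. Let $C^*$ consist of the worlds for the enlarged vocabulary that satisfy the following conditions, for every integer $n\ge1$, every empirical symbol $f$, every pair $(\alpha,\beta)$, and all tuples $z,z'$ of the appropriate length and of norm at most $n$:

(A) $|f(z)|\le G(n)$.

(B) If $|z-z'|<1/G(n)$, then $|f(z)-f(z')|\le1/n$.

(C) Either $\beta(z)\ge-1/n$ or $\alpha(z)\ge1/G(n)$.

The certificate $C(s,m,k)$ is the set of reducts of members of $C^*$ to the original vocabulary.

LEMMA c. Property 1 holds.

*Proof.* Suppose that $\beta(z)<0$ in a member of $C^*$. Choose $n$ so large that $|z|\le n$ and $\beta(z)<-1/n$. Then (C) gives $\alpha(z)>0$. So $s^*$ is true, and therefore $s$ is. Q.E.D.

LEMMA d. Property 2 holds.

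*Proof.* Let $W$ be $g$-tame and let $s$ be true in $W$. For each subformula $\exists y\,\varphi$ of $s$, apply Lemma b to the set defined by $\varphi$. Choose $m$ to bound the numbers of pairs obtained, and pad the shorter lists with zero functions. This gives an expansion $W^*$ of $W$ by definable continuous functions. By induction, each $\varphi^*$ is equivalent to $\varphi$ in $W^*$. Hence $s^*$ is true in $W^*$.

For real $t\ge1$, let $\mu(t)$ be the infimum of those $r\ge1$ for which (A), (B) and (C) hold in $W^*$, with $t$ in place of $n$ and $r$ in place of $G(n)$. Such $r$ exist. Each $f$ is bounded and uniformly continuous on the cube $|z|\le t$, and each $\alpha$ is positive on the compact set where $|z|\le t$ and $\beta(z)\le-1/t$. The conditions weaken as $r$ grows and strengthen as $t$ grows. So they hold for every $r>\mu(t)$, and $\mu$ is definable and nondecreasing.

To apply the speed limit we need a continuous bound on $\mu$. Put
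$$E=\{(t,y):t\ge1,\ y\ge1/\mu(t)\},\qquad H(t)=1/\operatorname{dist}((t,0),E).$$
The distance is positive because $\mu$ is bounded on bounded sets. Thus $H$ is continuous and definable in $W$, and $H(t)\ge\mu(t)$ for $t\ge1$. It follows that $\mu(n)\le g(n)$ for all but finitely many $n$. For large enough $k$, we have $\mu(n)<g(n)+k$ for every $n\ge1$, and then $W^*\in C^*$. Q.E.D.

LEMMA e. Property 3 holds.

*Proof.* Form a compact product space $\Omega$ with one coordinate for each empirical symbol $f$ of the enlarged vocabulary and each rational argument $q$. This coordinate represents $f(q)$. It ranges over $[-G(n),G(n)]$, where $n$ is the least positive integer with $|q|\le n$.

Let $\Omega_0$ be the closed set of points that satisfy (A) and (B) at rational arguments. Each such point extends uniquely to a world, which satisfies (A) and (B) everywhere. Condition (B) lets us compute the functions of that world to any accuracy, uniformly on any cube, from $g$ and approximations to finitely many coordinates. So the extension map is continuous, the values of terms at rational arguments are computable, and membership of the reduct in a basic set is semidecidable. Moreover, by continuity, (C) holds everywhere if it holds at rational arguments. Thus $C(s,m,k)$ is a continuous image of a closed subset of $\Omega$, and is compact.

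Now let a finite list of basic sets be given. Recursively in $g$, enumerate the open rational boxes in $\Omega$, each restricting finitely many coordinates, that witness one of three things: a violation of (A) or (B); a violation of (C) by every point of $\Omega_0$ in the box; or membership in a listed set for every point of $\Omega_0$ in the box. The computations just described produce enough boxes to contain every point for which one of these things occurs. So the list covers $C(s,m,k)$ iff the boxes cover $\Omega$. By compactness this holds iff finitely many of them cover $\Omega$, which can be checked for each finite collection. Q.E.D.

This completes the proof of Theorem 1.

**5. Tame Learning Problems.** Theorem 1 gives a sufficient condition for learning the whole truth. To state the sense in which the condition is necessary, we need two more definitions.

DEFINITION 4. A method is *steady* on a class of worlds iff it settles every sentence in each of them and satisfies the following condition. For each sentence and each interpretation of the empirical symbols other than the constants, there is a finite bound on its retractions that holds for all values of the constants allowed by the class and for all environments.

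Thus the amount of vacillation may depend on the question and on the laws, but not on the initial conditions.

DEFINITION 5. A *repertoire* is a set $F$ of continuous real functions of various arities that contains every real constant, and every continuous function definable in a world built from members of $F$. The class of such worlds, over all vocabularies, is $K(F)$. The repertoire is *analytic* iff its unary members form a continuous image of the Baire space $\mathbb N^{\mathbb N}$.

The last condition holds, for example, whenever the unary members form a Borel set. Here is a summary of what follows. None of the positive results restricts arity or quantifier prefix.

POSITIVE RESULTS

- Thm 2. In a $g$-tame world, one method finds every answer that the total evidence determines.
- Cor 2a, 2b. The whole truth about a $g$-tame world can be learned from measurements.
- Cor 2c. For recursive $g$, the theory of a computable $g$-tame world is limiting recursive.
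- Prop 3. Some method is steady on the $g$-tame worlds.

NEGATIVE RESULTS

- Prop 4. No method settles a sentence whose truth and falsity are both dense in a complete family of worlds.
- Prop 5. Steadiness requires constructibility.
- Prop 6. Over an analytic repertoire, settling one particular $\exists\forall$ sentence requires a common speed limit.

These combine into the characterization in Theorem 3. None of the positive results can be improved to convergence "all at once", which Kelly and Glymour call *EA* convergence. A single real constant already yields uncountably many complete theories, and a learner has only countably many conjectures.

**5.1. Positive Results.** Compactness allows us to use evidence much poorer than direct measurement. It may be indirect, it may leave some magnitudes unobserved, and finitely much of it may be false. The principle that compactness turns identifiability into convergence is old in the theory of inverse problems and in statistics (Tikhonov 1943; Le Cam and Schwartz 1960).

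DEFINITION 6. A *stream* is an infinite sequence of pairs $(n,U)$, where $n\in\mathbb N$ and $U$ is a basic set. Its $n$th *report* is the closed set $A_n$ of worlds that lie in no $U$ paired with $n$. A world *fits* the stream iff it belongs to $A_n$ for all but finitely many $n$. The stream and a background sentence $b$ *determine* $s$ iff $s$ has the same truth value in all worlds, tame or not, that fit the stream and satisfy $b$.

THEOREM 2. There is a procedure, recursive in $g$, that takes sentences $b$ and $s$, reads a stream, and issues verdicts, with the following property. If a $g$-tame world $W$ satisfies $b$ and fits the stream, and if the stream and $b$ determine $s$, then the verdicts converge to the truth value of $s$ in $W$.

The procedure is identification by enumeration (Gold 1967), applied to certificates. It holds the first certificate not yet refuted and believes what that certificate implies.

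*Proof.* A *candidate* consists of a number $N$ and a certificate $C$ for $b\wedge s$ or for $b\wedge\neg s$. Its verdict is "true" in the first case and "false" in the second. Enumerate the candidates.

A candidate is *refuted* at stage $t$ if some cover of $C$, enumerated within $t$ steps, consists entirely of basic sets that have so far appeared in the stream paired with numbers at least $N$. At stage $t$, return the verdict of the first unrefuted candidate among the first $t$, or "false" if there is none.

By compactness, a candidate is never refuted iff $C\cap\bigcap_{n\ge N}A_n$ is nonempty. There is such a candidate, by property 2 of Theorem 1 and the fact that $W$ fits the stream. The first such candidate is eventually chosen forever. Its certificate contains a world $V$ that fits the stream. By property 1, $V$ satisfies $b$ and the verdict is correct in $V$. Since the stream and $b$ determine $s$, the verdict is correct in $W$. Q.E.D.

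COROLLARY 2a. One method, recursive in $g$, settles every sentence in every $g$-tame world. In particular, one algorithm settles every sentence in every exponentially bounded o-minimal world.

*Proof.* Call $r\le f(q)\le r'$ the *weak form* of the measurement $r<f(q)<r'$. Convert an environment for $W$ into a stream whose $n$th report asserts the weak forms of the measurements among its first $n$ entries. A world that fits this stream agrees with $W$ at rational arguments, and so is $W$. Take $b$ to be $0=0$. Q.E.D.

COROLLARY 2b. The class of countable structures elementarily equivalent to $g$-tame worlds is *AE* identifiable with respect to the full first-order language, in exactly the sense of Kelly and Glymour (1989).

*Proof.* Their environments list the basic formulas true under an assignment of variables onto the domain. Each rational is the value of some variable, and an atomic equation eventually identifies it as such. So the true measurements can be extracted from their environments. They are the same in elementarily equivalent structures. Now apply Corollary 2a and Proposition 1. Q.E.D.

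COROLLARY 2c. If $g$ is recursive and $W$ is a $g$-tame world with computable functions, then the complete theory of $W$ is limiting recursive. That is, it is decidable relative to the halting problem.

*Proof.* Such a world has a recursive environment. Q.E.D.

This bears on Tarski's problem of deciding expansions of the real field. The exponential field is decidable if Schanuel's conjecture holds (Macintyre and Wilkie 1996). For restricted quasianalytic functions, D. Miller (2010) reduces the problem to two oracles by resolution of singularities. For arbitrary computable functions, bounded sentences can be decided up to numerical perturbation (Gao, Avigad and Clarke 2012). Corollary 2c concerns exact truth and unbounded quantifiers, and it requires neither smoothness nor model completeness.

Its bound is optimal. Let $a_i=2^{-t}$ if the $i$th Turing machine halts in exactly $t$ steps, and let $a_i=0$ if it never halts. Let $f(x)=\sum a_ix^i/i!$ on $[-1,1]$, continued by constant values on either side. This world is computable, and it is tame for the tower function. The first-order sentence $f^{(i)}(0)\ne0$ is true in it iff the $i$th machine halts.

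PROPOSITION 3. Some method is steady on the class of $g$-tame worlds.

Here the method first learns how to eliminate the quantifiers from the question, and uses the measurements of the constants only to evaluate the result.

*Proof.* Write the sentence as $\varphi(c)$, where $c$ lists the constants and $\varphi(x)$ contains none. Let $W_0$ be the actual world with the constants omitted. It is $g$-tame. Let $X$ be the set defined by $\varphi$, and write $D_j$ for $D_j(X)$.

For each $l\ge1$ there is a sentence $\lambda_l$, with new function symbols $d_j,d_j'$ for $j<l$, which says that $D_l$ is empty and that
$$d_j(x)=d(x,\operatorname{cl}(D_j\cap X)),\qquad d_j'(x)=d(x,D_{j+1}).$$
A world has at most one expansion satisfying $\lambda_l$. By Proposition 2, in any such expansion
$$\varphi(x)\leftrightarrow\bigvee_{j<l}\big(d_j(x)=0\wedge d_j'(x)\ne0\big).\tag{1}$$
For some $l$, the world $W_0$ has such an expansion, and it is $g$-tame because it defines nothing new.

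List the certificates $C(\lambda_l,m,k)$ for all $l,m,k$. At each stage, select the first that contains a world satisfying the weak forms of the measurements of $W_0$ received so far. For each of its $2l$ new symbols $w$, presume that $w(c)=0$ iff this equation holds for some world in the certificate and some value of $c$ that together satisfy the weak forms of all measurements so far. Otherwise presume that $w(c)\ne0$. Return the verdict given by (1).

Let the $i$th certificate be the first that contains an expansion of $W_0$. It is never passed over, and by compactness each earlier one is eventually passed over for good. The data eventually confine $c$ to a compact set. So, by compactness and the uniqueness of the expansion, a presumption $w(c)=0$ for the $i$th certificate survives forever iff it is true. Hence the verdicts converge to the truth.

While a given certificate is selected, each presumption changes at most once. The number of retractions is therefore at most the sum of $2l+1$ over the first $i$ certificates. This depends only on $\varphi$ and $W_0$. Q.E.D.

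**5.2. Negative Results.** We begin with a topological form of Kelly and Glymour's con game. It is the familiar Baire category argument (compare Kelly 1996).

PROPOSITION 4. Let $P$ be a nonempty complete metric space, and let $p\mapsto W_p$ be a continuous family of worlds. If $s$ is true for a dense set of $p$ and false for a dense set of $p$, then no method settles $s$ in every $W_p$.

*Proof.* Suppose that some method does. Enumerate all measurements. We maintain a nonempty open set $O\subseteq P$ and a finite data sequence true throughout $O$.

At step $n$, if the $n$th measurement holds somewhere in $O$, append it to the data and shrink $O$ to the part where it holds. Then choose $p\in O$ at which $s$ is true, if $n$ is even, or false, if $n$ is odd. Extend the data along an environment for $W_p$ until the verdict is correct. Replace $O$ by a ball about $p$, of radius less than $2^{-n}$ and with closure inside $O$, on which the data remain true.

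The balls close down on a point $p^*$. All the data are true in $W_{p^*}$, and every measurement true there was appended. So the verdicts oscillate on an environment for $W_{p^*}$. Q.E.D.

Two examples show that neither half of tameness can simply be deleted. The world with the unrestricted sine function defines the rationals. So even a learner who knows this law cannot settle whether a measured constant is rational. Next, consider the worlds in which $f(x)=d(x,S)$, for an arbitrary $S\subseteq\{2^{n!}:n\ge1\}$. They are d-minimal, and hence constructible (Friedman and Miller 2005; C. Miller 2005). Finite and infinite sets $S$ are both dense in the product topology. So no method settles whether the zero set of $f$ is bounded.

PROPOSITION 5. If $F$ is a repertoire and some method is steady on $K(F)$, then every world in $K(F)$ is constructible.

*Proof.* Suppose that $\varphi$ defines a nonconstructible set $X$ in $W\in K(F)$. Add new constants $c$, and fix $k$. By Proposition 2 there is a point $a_k\in D_k(X)$. Present measurements of $(W,a_k)$ until the verdict on $\varphi(c)$ is correct.

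These data remain true when $c$ moves within some neighborhood of $a_k$. That neighborhood contains a point $a_{k-1}\in D_{k-1}(X)$ that differs from $a_k$ as to membership in $X$. Continue with measurements of $(W,a_{k-1})$ until the verdict is again correct, and repeat down to $a_0$. This forces $k$ retractions on an environment for $(W,a_0)$. Since $k$ is arbitrary, the method is not steady. Q.E.D.

Let $s_0$ be the sentence $\exists x\forall y\,(x<y\to f_1(y)\le f_2(y))$.

PROPOSITION 6. Let $F$ be an analytic repertoire. If some method settles $s_0$ in all worlds of $K(F)$ for its vocabulary, then the worlds of $K(F)$ have a common speed limit.

Without a speed limit, there is a family of functions any of which can be made to surge arbitrarily high, however much of it has been specified. The argument for this is that of Kechris (1977). By a device familiar in set theory, two such functions, surging in turn, can stay above any given function.

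*Proof.* Call a set of unary functions *bounded* if one $g$ eventually bounds each of them on $\mathbb N$. By diagonalization, a countable union of bounded sets is bounded. Let $A$ be the set of nondecreasing unary members of $F$. For each unary $h\in F$, the function $t\mapsto\max\{h(x):|x|\le\max(t,0)\}$ belongs to $A$. So it suffices to show that $A$ is bounded.

Suppose it is not. Since $A$ is a nonempty relatively closed subset of an analytic set, there is a continuous surjection $z\mapsto h_z$ from $\mathbb N^{\mathbb N}$ onto $A$. Delete from $\mathbb N^{\mathbb N}$ every cylinder whose image is bounded. The deleted set has bounded image, so what remains is a nonempty closed set $Z$.

Call a nonempty intersection of $Z$ with a cylinder a *patch*. The image of each patch $Q$ is unbounded, for otherwise its cylinder would have been deleted. Hence there is a natural number $\tau(Q)$ such that the values $h_z(\tau(Q))$, for $z\in Q$, have no upper bound. By monotonicity and continuity we obtain:

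($*$) For each patch $Q$, each $t\ge\tau(Q)$ and each $r$, there is a patch $Q'\subseteq Q$, of arbitrarily small diameter, on which $h_z(t)>r$.

Assign to $(z_0,z_1,z_2)\in Z^3$ the world with $f_1=h_{z_0}$ and $f_2=\max(h_{z_1},h_{z_2})$. This is a continuous family of worlds in $K(F)$. We show that each product of patches $Q_0\times Q_1\times Q_2$ contains points of both truth values for $s_0$. In both constructions we let the diameters of the shrinking patches tend to zero, so that they determine points of $Z$.

To make $s_0$ false, fix $z_1\in Q_1$ and $z_2\in Q_2$. Apply ($*$) repeatedly within $Q_0$ to make $h_{z_0}$ exceed $f_2$ at an unbounded sequence of arguments.

To make $s_0$ true, fix $z_0\in Q_0$, and let $t_0=\tau(Q_1)$. At even steps we shrink the current $Q_1$, and at odd steps the current $Q_2$. At step $i$, first choose an integer $t_{i+1}>t_i$ at least as large as $\tau$ of the patch that is *not* being shrunk. Then use ($*$) to shrink the other so that $h_z(t_i)>h_{z_0}(t_{i+1})$ throughout it. The choice of $t_i$ at the previous step makes this possible. By monotonicity, the resulting $f_2$ exceeds $f_1$ on every interval $[t_i,t_{i+1}]$.

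Proposition 4 now contradicts the hypothesis. Q.E.D.

THEOREM 3. For an analytic repertoire $F$, the following are equivalent:

1. Some method is steady on $K(F)$.
2. There is a $g$ such that every world in $K(F)$ is $g$-tame.

If the worlds of $K(F)$ are constructible, these are also equivalent to each of the following:

3. $K(F)$ is *AE* identifiable, in each vocabulary, with respect to the full first-order language.
4. Some method settles the single sentence $s_0$ throughout $K(F)$.

*Proof.* Propositions 5 and 6 show that 1 implies 2, and Proposition 3 gives the converse. Proposition 1 shows that 1 implies 3, and 3 plainly implies 4. Given constructibility, 4 implies 2 by Proposition 6. Q.E.D.

So over constructible analytic repertoires, the $\exists\forall$ obstacle found by Kelly and Glymour is the only one. Once it is removed, further quantifiers create no new obstacle.

COROLLARY 3. If $F$ is an analytic repertoire whose worlds are o-minimal, then $K(F)$ is *AE* identifiable. No assumption about growth is needed.

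*Proof.* If there were no common speed limit, we would have ($*$). Keep two patches. On one of them, shrink until the values at an argument $t$ are bounded, where $t$ is large enough for ($*$) to apply to the other. Then shrink the other until its values at $t$ exceed that bound. Alternate the roles, with $t$ tending to infinity and the diameters tending to zero. This yields two members of $F$ whose difference changes sign infinitely often, contrary to o-minimality. So Theorem 3 applies. Q.E.D.

We have not characterized learnability when both steadiness and constructibility are dropped.

OPEN QUESTION. Suppose that the worlds of an analytic repertoire have a common speed limit, and that all their definable sets are countable unions of closed sets. Must they be *AE* identifiable?

**6. Variations on the Evidence.** Theorem 1 makes no mention of how evidence is gathered. It therefore applies to several of the more realistic settings that Kelly and Glymour proposed.

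**6.1. Predicates.** Suppose that the unknowns are relations on $\mathbb R$, and that the learner is told only which rational tuples satisfy them. Some convention about boundaries is needed, since such data cannot reveal a missing irrational point. We assume that each relation is *regular open*, that is, equal to the interior of its closure. Tameness is defined as before.

PROPOSITION 7. From such data one method, recursive in $g$, converges to the truth value of every sentence in every $g$-tame expansion of the real field by finitely many regular open relations.

*Proof.* Represent each relation $Q\subseteq\mathbb R^n$ by the definable continuous function $f(x)=d(x,\mathbb R^n\setminus Q)-d(x,Q)$. Translate $Q(x)$ as "$f\ge0$ on a neighborhood of $x$". Let $b$ say that the zero set of each such $f$ has empty interior. Record a positive instance $q$ as $f(q)\ge0$ and a negative one as $f(q)\le0$, and let the $n$th report consist of the first $n$ records. The actual world satisfies $b$ and fits this stream.

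If $V$ does too, then $f^V\ge0$ on $Q$ and $f^V\le0$ outside $\operatorname{cl}Q$. So the open relation $Q^V$ includes $Q$. The function $f^V$ vanishes on the open set $Q^V\setminus\operatorname{cl}Q$, which is therefore empty. By regularity, $Q^V=Q$. Thus every translated sentence is determined, and Theorem 2 applies. Q.E.D.

**6.2. Noise.** Let the observations $Z_1,Z_2,\ldots$ be independent copies of a random vector $Z$, each readable to any desired precision. Let $M_1,M_2,\ldots$ be uniformly computable real functions of a world and an observation. They are the *moment conditions* through which the world constrains the data.

PROPOSITION 8. There is a procedure, recursive in $g$ and given $b$, $s$ and the $M_j$, whose verdicts converge with probability one to the truth value of $s$ in $W$ whenever $W$ is $g$-tame, satisfies $b$, and meets these conditions:

1. For some $c$ and all $j$, $\mathbb E\,M_j(W,Z)=0$ and $\mathbb E\,M_j(W,Z)^2\le c$.
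2. For each $j$, every world has a neighborhood $U$ such that $\sup_{V\in U}|M_j(V,Z)|$ is integrable.
3. $s$ has the same truth value in all worlds $V$ that satisfy $b$ and have $\mathbb E\,M_j(V,Z)=0$ for all $j$.

*Proof.* Let the $n$th report consist of those $V$ for which, for every $j\le n$, the mean of $M_j(V,Z_i)$ over $i\le n^5$ has absolute value at most $1/n$. Basic sets whose union is the complement of this report can be enumerated from the data. By Chebyshev's inequality, $W$ fails the $n$th report with probability at most $c/n^2$. By the Borel–Cantelli lemma, $W$ almost surely fits the stream.

There are only countably many basic sets. So, almost surely, the strong law of large numbers holds simultaneously for $\inf_{V\in U}M_j(V,Z)$ and $\sup_{V\in U}M_j(V,Z)$, for all $j$ and all nonempty basic $U$ as in condition 2. Suppose that $\mathbb E\,M_j(V,Z)>0$. By dominated convergence, the infimum over some such neighborhood of $V$ has positive expectation. Hence $V$ fails all sufficiently late reports. The negative case is symmetric.

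Thus, almost surely, the stream and $b$ determine $s$. Apply Theorem 2. Q.E.D.

For examples, let $\psi_j$ enumerate the functions $\max(0,1-r|x-q|)$, with $q$ and $r>0$ rational. Suppose first that $Z=(X,Y)$, where $X$ has full support and $Y$ is $f(X)$ plus noise of conditional mean zero and finite variance. Neither distribution need be known. Take $M_j(V,(x,y))=\psi_j(x)(y-f^V(x))$. Suppose instead that $Z$ has density $f$. Then take $M_j(V,z)=\psi_j(z)-\int\psi_jf^V$.

Conditions 1 and 2 hold in both cases, since each $\psi_j$ is bounded by 1 and has compact support. If $f^V\ne f^W$, then some $\psi_j$ is supported where their difference has constant sign, and the corresponding moment is nonzero. So *every first-order hypothesis about a $g$-tame regression function or density has a strongly consistent test*.

**6.3. The Probability of Error.** One might expect the chance of error to fall more slowly for sentences with more quantifiers. Asymptotically it need not. For simplicity, let the only empirical symbol denote the density from which the sample is drawn.

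PROPOSITION 9. Let $r:\mathbb N\to\mathbb N$ be recursive, with $r(n)/n\to0$. There is a procedure, recursive in $g$, such that for every $g$-tame density and every sentence, the probability of a wrong verdict on a sample of size $n$ is at most $e^{-r(n)}$ for all sufficiently large $n$.

*Proof.* Put $I_j(V)=\int\psi_jf^V$. Choose computable rationals $\varepsilon_n\to0$ with $2n\exp(-n\varepsilon_n^2/2)\le e^{-r(n)}$. For $j\le n$, compute a rational $e_j$ within $\varepsilon_n/2$ of the sample mean of $\psi_j$. Call the sample *good* if $|e_j-I_j(W)|\le\varepsilon_n$ for all $j\le n$. By Hoeffding's inequality, it is good with probability at least $1-e^{-r(n)}$.

List the certificates for $s$ and for $\neg s$. A *refutation* of a certificate $C$ is a list of closed rational intervals $J_1,\ldots,J_l$ such that no $V\in C$ has $I_j(V)\in J_j$ for all $j\le l$. By Theorem 1, refutations can be enumerated. At sample size $n$, discard $C$ if some refutation found within $n$ steps has $l\le n$ and $[e_j-\varepsilon_n,e_j+\varepsilon_n]\subseteq J_j$ for all $j\le l$. Return the verdict of the first certificate not discarded among the first $n$, or "false" if there is none.

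A good sample never causes a certificate containing $W$ to be discarded. Only finitely many certificates precede the first one that contains $W$. Since the $I_j$ separate worlds, compactness gives each of them a refutation with $I_j(W)$ in the interior of every $J_j$. So for all large $n$, every good sample discards them all, and the verdict is correct. Q.E.D.

For the tower function, the exponent cannot be made linear, even with a coefficient depending on the world. Consider normal densities of unit variance and mean $c$, and the sentence $\forall x\,f(x)=f(-x)$. Suppose that the error at $c=0$ is eventually at most $e^{-an}$, and that the error at each $c\ne0$ tends to zero. Stein's lemma gives $a\le c^2/2$ for every $c\ne0$ (Dembo and Zeitouni 1998, Section 3.4), so $a$ cannot be positive.

**6.4. Summary.** The guarantees proved here have limits. They exclude unending periodic motion, although they allow it over any bounded interval. They also set no deadline, for the stage at which a verdict becomes permanent depends on the world and on the sentence. Within those limits, Peirce's hope is fulfilled. Every first-order truth about a tame world follows from a true conjecture that would have been refuted had it been false, and a machine can find such a conjecture by working down a list.
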